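# ABOUT DELAY-INDEPENDENT GAINS OF ADAPTIVE SINGULAR SYSTEMS WITH UNKNOWN INTERNAL AND EXTERNAL DELAYS

Claude

*Autonomous unpublished manuscript*

**Abstract**: This paper studies families of multivariable linear singular systems with unknown coefficients and unknown constant point delays in the state, input and output. The order, the coefficients and the number of delays are bounded, and the systems are uniformly of retarded or strongly stable neutral type. The lengths of the delays are not bounded. For each $1\le p\le\infty$, one nonlinear output-feedback controller achieves a common finite $L^p$ gain on such a family if and only if the Hautus tests for stabilizability and detectability hold uniformly. This is also the condition for a common gain bound when each plant is known exactly. Disturbances are measured with as many derivatives as the index requires. A scalar example satisfies the condition while forcing the gain of every linear controller, even a time-varying one, to grow exponentially with the delay.

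## I. INTRODUCTION

De la Sen [1] studied the adaptive control of the singular system $E\dot x=Ax+bu(t)+du(t-h)$ under disturbances. That controller uses the value of $h$, and the stability theorem requires certain delayed terms to be small. The system has a feature that a purely delayed input lacks. Since the control also acts without delay, a known unstable plant can often be stabilized with a gain that stays bounded as $h\to\infty$, however large $d$ is. This suggests a question: can such a bound survive when neither the coefficients nor the delay are known, and no upper bound on the delay is available?

Switching through a list of controllers gives convergence under weak prior information [2], [3], but no common gain bound. Controller coverings and common gain bounds have been obtained for finite or compact model sets [4]–[6]. Designs for uncertain input delays usually take the delay in a known bounded interval [7]–[9]. That restriction has been removed for known plants whose non-decaying modes are all at the origin [10], [11], with asymptotic conclusions. Unknown state delays can be dominated by high gain in minimum-phase systems [12]. The families considered here need not be compact or minimum-phase, and their numbers of unstable poles need not be bounded.

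The question is answered for finitely many constant delays, internal as well as external. Suppose that the order, the coefficients and the number of delays are bounded, and that the leading coefficient of the characteristic quasi-polynomial is uniformly nonsingular (Assumptions 1–2). Then *a common gain bound is achievable without knowing the plant exactly when one is achievable with full knowledge of it* (Theorem 4). The two bounds are not equal, and the adaptive bound obtained here is very large. Its point is that it does not depend on the lengths of the delays.

The argument has three steps. Firstly, a uniform Hautus condition is shown to be necessary for any controller. Secondly, this condition is shown to give every plant a closed-loop impulse response concentrated on boundedly many unit intervals, which may lie anywhere. Thirdly, a search algorithm locates enough of these intervals in a bounded number of trials. When all controllers supported on the intervals found so far fail, the arrival times of the echoes of a probing pulse locate a fixed additional amount of the unknown response.

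Several ingredients are borrowed. Enumeration of controllers comes from [2], and probes that dominate the past signals appear in [13]. Closed loops are represented by projections as in [14]. State-feedback and estimator responses are combined as in [15]. The localization argument adapts the polynomial approximation method of [16] and uses Carleson's corona theorem [17].

**I.1. Notation**: Fix $p\in[1,\infty]$. Signals are real, locally in $L^p$, and zero for $t<0$. Their norm in $L^p(0,T)$ is $\|\cdot\|_T$. Transfer functions are identified with impulse responses, so products are convolutions of distributions supported in $[0,\infty)$. The filter $1/(s+1)$ is denoted by $\lambda$.

A *kernel* is a real matrix measure $f$ on $[0,\infty)$ with finite total variation $\langle f\rangle_T$ on each $[0,T]$, taken in the operator norm. Total variation is also called *mass*, and $\langle f\rangle:=\sup_T\langle f\rangle_T$. Thus
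$$\langle fg\rangle_T\le\langle f\rangle_T\langle g\rangle_T,\qquad \|fz\|_T\le\langle f\rangle_T\|z\|_T .$$
If $f$ is a locally integrable square matrix function, exponential weighting shows that $\langle f^k\rangle_T^{1/k}\to0$. Hence every power series with positive radius of convergence can be evaluated at $f$. In particular, $I+f$ is invertible.

*Cell* $k$ is the interval $[k,k+1)$. For $\Omega\subset\mathbf Z$, the restriction of $f$ to the cells indexed by $\Omega$ is $f_\Omega$.

## II. THE FAMILY OF SINGULAR PLANTS

Let $\mathcal F$ be any family of plants
$$
\begin{aligned}
E\dot x(t)&=\sum_{i=0}^r\big(A_ix(t-h_i)+B_iu(t-h_i)\big)+(\lambda^\ell w_1)(t),\\
y(t)&=\sum_{i=0}^r C_ix(t-h_i)+w_2(t),
\end{aligned}\tag{1}
$$
initially at rest and understood in the sense of distributions. Here $x(t)\in\mathbf R^n$, $u(t)\in\mathbf R^m$, $y(t)\in\mathbf R^{m'}$, and $w=(w_1,w_2)$ is the disturbance. The matrix $E$ may be singular. The delays are $h_0=0$ and $h_1,\dots,h_r\in[0,\infty)$. Put $\zeta_i=e^{-h_is}$ and
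$$\Pi=sE-A_0-\sum_{i\ge1}A_i\zeta_i,\qquad B=B_0+\sum_{i\ge1}B_i\zeta_i,\qquad C=C_0+\sum_{i\ge1}C_i\zeta_i .$$

**Assumption 1**. The dimensions $m,m'$ are fixed. The integers $n,r$ and all the matrices in (1) are bounded over $\mathcal F$. □

**Assumption 2**. There is $a_0>0$ such that, for each plant and with $s,\zeta_1,\dots,\zeta_r$ regarded as independent variables,
$$\det\Pi=a(\zeta)s^\nu+\text{lower powers of }s,\qquad |a(\zeta)|\ge a_0\ \text{ whenever all }|\zeta_i|\le1 .$$
The degree $\nu$ may depend on the plant. □

Without internal delays, Assumption 2 says that $(E,A_0)$ is regular and that the leading coefficient of $\det(sE-A_0)$ stays away from zero. It holds automatically if $E=I$. For neutral systems it is a uniform strong stability condition on the difference operator [18].

The fixed integer $\ell\ge0$ in (1) is any one such that $\deg_s\operatorname{Adj}\Pi\le\nu+\ell$ throughout $\mathcal F$. It accounts for the differentiation of disturbances by a system of higher index. The largest value of $n-1$ always works. One may take $\ell=0$ for invertible $E$, and for impulse-free systems without internal delays.

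A *controller* is any causal map $y\mapsto u$. It has *gain at most* $\gamma$ on a plant if the closed loop has a solution for every $w$, and every solution satisfies
$$\|(x,u)\|_T\le\gamma\|w\|_T\qquad\text{for all }T>0. \tag{2}$$

Define the Hautus margin
$$\mathfrak m(s):=\min\left\{\sigma_{\min}\begin{bmatrix}\Pi(s)&B(s)\end{bmatrix},\ \sigma_{\min}\begin{bmatrix}\Pi(s)\\ C(s)\end{bmatrix}\right\},$$
where $\sigma_{\min}$ is the $n$-th singular value. The *uniform Hautus condition* is
$$\inf_{\mathcal F}\ \inf_{\operatorname{Re}s\ge0,\ |s|\le\varrho}\mathfrak m(s)>0\qquad\text{for every }\varrho>0. \tag{H}$$

The following result is proved in Appendix A.

**Theorem 1**. If some controller has gain at most $\gamma$ on the plant (1), then $\mathfrak m(s)\ge(4\gamma|s+1|^\ell)^{-1}$ for $\operatorname{Re}s\ge0$. □

## III. STABILIZING CONTROLLER FOR KNOWN PARAMETERS

A set of kernels is *sparse* if their masses are bounded and, for every $\eta>0$, there is an integer $k$ such that each member has mass at most $\eta$ outside some $k$ cells. The cells may depend on the member. Sparsity is preserved by sums, products, restrictions and uniform approximation in mass. The set of all pure delays is sparse.

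A set of integrable functions is *equicontinuous* if $\sup_f\langle f(\cdot-\tau)-f\rangle\to0$ as $\tau\downarrow0$. This property is preserved by sums and by multiplication with kernels of bounded mass.

The control will be generated as
$$u=\lambda^{\ell+1}v. \tag{3}$$
Put $z=(y,v)$, $N=m'+m$ and $J=\operatorname{Diag}(I_{m'},0_m)$. The next result is also proved in Appendix A.

**Theorem 2**. Let Assumptions 1–2 and (H) hold. There are a constant $c$ and, for each plant in $\mathcal F$, a kernel $Q=J+q$ with the following properties:

**(i)** $Q^2=Q$, and the functions $q$ form a sparse equicontinuous set.

**(ii)** For every $v,w$, equations (1), (3) have a unique solution. Its output is $y=Pv+y_w$, where $P$ is a locally integrable function and the signal $y_w$ does not depend on $v$.

**(iii)** Every such solution satisfies
$$\|Qz\|_T\le c\|w\|_T,\qquad \|(x,u)\|_T\le c(\|z\|_T+\|w\|_T).\qquad\square$$

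**Remark 1**. The kernel $Q$ projects onto the graph of a stabilizing linear controller, along the graph of the plant. For a known plant, the control law is $Qz=z$. □

## IV. ADAPTIVE CONTROL

In Subsections A–C, $\mathcal Q$ is any set of kernels with property (i) of Theorem 2. Put
$$K=2+\sup_{\mathcal Q}\langle q\rangle,\qquad \delta_0=\frac1{10K^2},\qquad \varepsilon=\frac1{200K^4}. \tag{4}$$

### A. Candidate Controllers

By the Kolmogorov–Riesz theorem, the restrictions to $(0,1)$ of all the functions $q(k+\cdot)$, $k\ge0$, form a precompact subset of $L^1(0,1)$. Together with sparsity, this gives an integer $k_0$ and a finite set $\mathcal D\subset L^1(0,1)$ with the following property. Each $q$ is within mass $\varepsilon$ of a function $q^*$ obtained by placing members of $\mathcal D$ on at most $k_0$ distinct nonnegative cells.

A *candidate* is a kernel $H=J+\hat q$, where $\hat q$ is any function of this form with $\langle\hat q\rangle\le K-1$. The choice $\hat q=0$ is allowed. The candidate is *on* $\Omega$ if its cells belong to $\Omega$. The masses of $Q$, $I-Q$, $H$ and $I-H$ are at most $K$.

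The standard correction of an approximate idempotent is
$$S=\tfrac12I+\big(H-\tfrac12I\big)\big(I+4(H^2-H)\big)^{-1/2}. \tag{5}$$
The binomial series is defined because $H^2-H$ is an integrable function. Since $(2H-I)^2=I+4(H^2-H)$, one has $S^2=S$. Also, $S-J$ is a locally integrable function.

For a probing signal $\pi$, the candidate's control law is
$$(I-S)(z-\pi)=0. \tag{6}$$
Its last $m$ rows form a Volterra equation that determines $v$ uniquely and causally from $y$ and $\pi$. The other rows then hold automatically. Indeed, the left side of (6) has the form $(\eta,0)$ and is annihilated by $S$. The upper left block of $S$ is invertible, so $\eta=0$.

Put $T_H=\sup\{t:\langle S\rangle_t\le2K\}$. Only finitely many restrictions of $S$ to $[0,1]$ occur, so the times $T_H$ have a common positive lower bound.

For the analysis, define the closed-loop response and the mismatch
$$G=(I-S+Q)^{-1}Q,\qquad \delta(T)=\langle H(I-Q)\rangle_T+\langle Q(I-H)\rangle_T. \tag{7}$$
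The function $\delta$ is continuous and nondecreasing, and $\delta(0)=0$. The results of Subsections A–C are proved in Appendix B.

**Lemma 1**. For every $Q\in\mathcal Q$ and every candidate $H$:

**(i)** $GS=S$, $SG=G$, $GQ=G$ and $QG=Q$.

**(ii)** If $\delta(T)\le\delta_0$, then $\langle S\rangle_T<2K$, $\langle G\rangle_T\le3K$ and $\langle I-G\rangle_T\le3K$.

**(iii)** There are $\rho\in(0,1]$ and an integer $k_1\ge1$, independent of $Q,H,T$, such that the pulse $\phi=\rho^{-1}1_{[0,\rho)}$ has the following property. If $\delta(T)\le\delta_0$, then
$$\langle(G-J)\phi-(G-J)\rangle_T\le\varepsilon/2,$$
and $(I-G)\phi$ has mass at most $\varepsilon/4$ in $[0,T]$ outside some $k_1$ cells. □

### B. The Search Algorithm

Set
$$\theta=\frac{\varepsilon}{12Nk_1},\qquad \Lambda=\frac{6K^2}{\theta},\qquad \Gamma=\frac{4K}{\rho},\qquad k_2=\lfloor3K/\theta\rfloor+1 .$$

*Trial.* A trial is specified by a candidate $H$ and a coordinate vector $e_i$ of $\mathbf R^N$. Suppose that it starts at time $t_0$, and put
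$$\mu=\Lambda\|z\|_{t_0},\qquad \pi=\mu\phi e_i,\qquad z^+(t)=z(t_0+t)\quad(t\ge0).$$
Apply (6) to $z^+$. End the trial at the earlier of two local times: $T_H$, and the first integer $t\ge1$ with $\|z^+\|_t\ge\Gamma\mu$. A trial may last forever.

A cell of local time is *marked* if the integral of $|z^+|$ over its intersection with the trial is at least $2\theta\mu$. Record the first $k_2$ marked cells, or all of them if there are fewer.

*Stage.* Given a finite set $\Omega\subset\mathbf Z$ containing $0$, run one trial for each candidate on $\Omega$ and each $i=1,\dots,N$, in a fixed order. If all these trials end, let $\Sigma$ consist of $0$ and all the cells recorded in them. Replace $\Omega$ by
$$\Omega^+=\Omega+\Sigma-\Sigma+\{-1,0,1\}, \tag{8}$$
where sums and differences of sets are taken elementwise.

*Cycle.* Start with $\Omega=\{0\}$ and run $\lceil K/\varepsilon\rceil$ consecutive stages.

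*Controller.* Keep $v=0$ until the first positive integer $t$ with $\|y\|_t>0$. Then run cycles one after another.

There are at most $(1+|\mathcal D||\Omega|)^{k_0}$ candidates on $\Omega$, each trial records at most $k_2$ cells, and $|\Omega^+|\le3|\Omega||\Sigma|^2$. Hence a cycle has at most $R$ trials, for a number $R$ independent of the data. Only the number of cells enters this count, never their positions. Trials have a positive minimum duration, so the controller is a causal map defined for every $y$.

### C. Properties of the Search Algorithm

The next lemma explains the update (8). If the best candidate on $\Omega$ develops a mismatch, the support of its own closed-loop response locates a new part of $Q$.

**Lemma 2**. Let $0\in\Omega$ and $0\in\Sigma$. Suppose that
$$\langle H-Q_\Omega\rangle\le\varepsilon,\qquad \delta(T)=\delta_0,\qquad \langle G-G_\Sigma\rangle_T\le\varepsilon .$$
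Then $\langle Q_{\Omega^+\setminus\Omega}\rangle>\varepsilon$. □

**Theorem 3**. Let $\mathcal Q$ be a set of idempotent kernels $J+q$ whose functions $q$ form a sparse equicontinuous set. There is $\gamma_0$ such that, for every signal $y$, the above controller gives
$$\|z\|_T\le\gamma_0\|Qz\|_T\qquad\text{for all }Q\in\mathcal Q,\ T>0.\qquad\square$$

### D. Main Robust Stability Result

The results of this subsection are proved in Appendix C.

**Theorem 4**. Let $\mathcal F$ satisfy Assumptions 1–2, and let $1\le p\le\infty$. The following properties are equivalent:

**(i)** There are a finite $\gamma$ and one controller whose gain is at most $\gamma$ on every plant of $\mathcal F$.

**(ii)** There is a finite $\gamma$ such that each plant of $\mathcal F$ has its own controller with gain at most $\gamma$.

**(iii)** The uniform Hautus condition (H) holds.

In particular, the validity of (i) does not depend on $p$. □

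For the system of [1], this becomes a rank test.

**Corollary 1**. Consider
$$E\dot x=Ax+bu(t)+du(t-h)+\lambda^\ell w_1,\qquad y=c^Tx+w_2,$$
where $(E,A,b,d,c)$ ranges over a compact set satisfying Assumption 2 and $h$ ranges over $[h_*,\infty)$, $h_*\ge0$. Let $Z(s)=\{0\}\cup\{e^{-hs}:h\ge h_*\}$ if $\operatorname{Re}s>0$, and let $Z(s)$ be the closed unit disc if $\operatorname{Re}s=0$. One controller has a common finite gain on this family if and only if
$$\operatorname{rank}\begin{bmatrix}sE-A&b+\zeta d\end{bmatrix}=\operatorname{rank}\begin{bmatrix}sE-A\\c^T\end{bmatrix}=n$$
for all parameters in the set, all $\operatorname{Re}s\ge0$ and all $\zeta\in Z(s)$. □

Linear feedback cannot replace the controller of Theorem 4.

**Theorem 5**. The family
$$\dot x=x+u(t)+du(t-h)+w_1,\quad y=x+w_2,\qquad |d|\le3,\quad h\ge3, \tag{9}$$
admits one controller with a common finite gain. On the other hand, fix any $h\ge3$. If a linear causal controller, possibly time-varying and dependent on $h$, has gain at most $\gamma$ for all $|d|\le3$, then $1+3\gamma\ge e^{h/2}/3$. □

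**Remark 2**. Theorem 4 also covers the nonminimum-phase family
$$\dot x_1=x_2,\quad \dot x_2=\alpha x_1(t-h)+u,\quad y=x_2-x_1,\qquad |\alpha|\le10,\quad h\ge4 .$$
One maximal minor of $[\Pi\ \ B]$ equals $-1$. The second Hautus matrix has minors $s-1$ and $s^2-\alpha e^{-hs}$, and the latter has modulus at least $9/16-10e^{-3}>0$ when $|s-1|\le1/4$. Thus (H) holds. For $\alpha\ne0$, characteristic roots cross the imaginary axis infinitely often as $h$ grows, always to the right. The number of unstable poles is therefore unbounded. □

**Remark 3**. Suppose that $w$ contains unmodeled dynamics with $\|w\|_T\le\varepsilon_1\|(x,u)\|_T+\varepsilon_2$ and $\gamma\varepsilon_1<1$. Then (2) bounds every solution by $\gamma\varepsilon_2/(1-\gamma\varepsilon_1)$, so the robustness margin is also independent of the delays.

When $\ell=0$, nonzero initial data are handled by subtracting $e^{-t}x(0)$ from $x$ and absorbing the initial histories into $w$. This adds to (2) a fixed multiple of $|x(0)|+\|(x,u)\|_{L^p(-\infty,0)}$. □

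**Remark 4**. The controller depends on $p$ and on $\mathcal F$, and it has unbounded memory. No claim is made about the optimal gain, time-varying delays, or families that violate Assumptions 1–2. □

## APPENDIX A. Proofs of Theorems 1 and 2

**Proof of Theorem 1**. By continuity, it suffices to treat $\sigma:=\operatorname{Re}s>0$. Let $\xi\in\mathbf C^n$ be a unit vector.

Apply separately the real and imaginary parts of $w_1=\xi e^{-\bar st}$, with $w_2=0$. Combining the two responses gives a complex solution of (1) whose norm is at most $2\gamma\|e^{-\sigma t}\|_{L^p}$. By Hölder's inequality, its Laplace transform $(\hat x,\hat u)$ at $s$ has modulus at most $2\gamma/\sigma$. Moreover,
$$\Pi(s)\hat x-B(s)\hat u=\frac{\xi}{2\sigma(s+1)^\ell}.$$
Multiplication by $\xi^*$ gives $|\xi^*[\Pi(s)\ \ B(s)]|\ge(4\gamma|s+1|^\ell)^{-1}$.

Next, (2) with $w=0$ shows that the controller maps $y=0$ to $u=0$. Take $x=\chi(t)e^{st}\xi$, where $\chi$ is smooth, zero near $t=0$ and equal to one for $t\ge1$. Put $w_1=\lambda^{-\ell}\Pi x$ and $w_2=-Cx$. The real and imaginary parts are closed-loop solutions with $y=u=0$, so $\|x\|_T\le2\gamma\|w\|_T$. For $t>1+\max h_i$,
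$$w(t)=e^{st}\big((s+1)^\ell\Pi(s)\xi,\,-C(s)\xi\big).$$
Letting $T\to\infty$ gives $1\le2\gamma|s+1|^\ell\,|(\Pi(s)\xi,C(s)\xi)|$. □

The corona theorem [17] will be used in the following form. If $f_0,\dots,f_k$ are analytic and bounded by $M$ on $\operatorname{Re}s>0$, and $\sum|f_j|\ge\eta>0$ there, then $\sum f_jg_j=1$ has an analytic solution bounded in terms of $k,M,\eta$ only.

**Lemma A.1**. Consider tuples $f_0,\dots,f_k$ of real polynomials in $\lambda,\zeta_1,\dots,\zeta_r$, with arbitrary delays. Suppose that $k$, $r$, the degrees and the coefficients are bounded, and that $\sum|f_j(s)|$ is uniformly bounded below by a positive number on $\operatorname{Re}s\ge0$. Then $\sum f_jg_j=\lambda$ has solutions $g_j$ belonging to one sparse set.

**Proof**. All constants are uniform over the tuples. Define $F:L^2(0,\infty)^{k+1}\to L^2(0,\infty)$ by $Fg=\sum f_jg_j$. It is uniformly bounded and, by the corona theorem, has a uniformly bounded right inverse. Hence $\|I-\beta FF^*\|\le\vartheta$ for some constants $\beta>0$ and $\vartheta<1$. A real solution of $Fg=\lambda$ is
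$$g=\sum_{j\ge0}g^{(j)},\qquad g^{(j)}=\beta F^*(I-\beta FF^*)^j\lambda,\qquad \|g^{(j)}\|_{L^2}\le c\vartheta^j .$$

Let $D$ bound the degrees, and define
$$\Xi_j=\Big\{\sum_i l_ih_i:\ l_i\in\mathbf Z,\ |l_i|\le jD\Big\},\qquad \|g\|_{(j)}=\big\|e^{\operatorname{dist}(t,\Xi_j)/2}g\big\|_{L^2}.$$
Distance functions are 1-Lipschitz, so convolution with $\lambda$ and its adjoint have norm at most $2$ in each of these norms. A shift by an element of $\Xi_1$, followed by restriction to $[0,\infty)$, is a contraction from $\|\cdot\|_{(j)}$ to $\|\cdot\|_{(j+1)}$. Thus $F$ and $F^*$ are uniformly bounded between consecutive norms. Since $\|\lambda\|_{(0)}=1$, it follows that $\|g^{(j)}\|_{(2j+1)}\le c^{j+1}$ after enlarging $c$.

The set $\Xi_{2j+1}$ has at most $n_j=(2D(2j+1)+1)^r$ points. By Cauchy–Schwarz, the masses of $g^{(j)}$ within distance $\tau$ of this set, and beyond that distance, are respectively at most
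$$c\vartheta^j(2\tau n_j)^{1/2}\qquad\text{and}\qquad c^{j+1}(2n_je^{-\tau})^{1/2}. \tag{A.1}$$
For fixed $j$, letting $\tau$ grow shows that the functions $g^{(j)}$ form a sparse set. Taking $\tau$ to be a sufficiently large constant multiple of $j+1$ gives a summable uniform bound on $\langle g^{(j)}\rangle$. The sums $g$ therefore form a sparse set. □

**Proof of Theorem 2**. For a plant-dependent quantity and $k\in\mathbf Z$, write $F\in\mathcal S_k$ if $\lambda^{-k}F$ ranges over a sparse set of kernels. Then $\mathcal S_k\mathcal S_l\subset\mathcal S_{k+l}$ and $\mathcal S_{k+1}\subset\mathcal S_k$. Since $\lambda s=1-\lambda$, a polynomial in $s,\zeta$ with bounded degrees and coefficients belongs to $\mathcal S_{-k}$ if its degree in $s$ is at most $k$.

*Step 1: solvability.* By Assumptions 1–2, $|a|\ge a_0/2$ on a fixed polydisc of radius greater than one. The Taylor coefficients of $1/a$ therefore decay geometrically and uniformly, so $a^{-1}\in\mathcal S_0$. Write
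$$f_0:=\lambda^\nu\det\Pi=a+\lambda a_1,$$
where $a_1$ is a polynomial in $\lambda,\zeta$ with bounded degrees and coefficients. As $a^{-1}\lambda a_1$ is an integrable function, $f_0$ is invertible as a kernel. Hence
$$\lambda^\ell\Pi^{-1}=f_0^{-1}\lambda^{\nu+\ell}\operatorname{Adj}\Pi$$
is a kernel. This proves (ii), with
$$P=\lambda^{\ell+1}C\Pi^{-1}B,\qquad y_w=\lambda^\ell C\Pi^{-1}w_1+w_2 .$$

*Step 2: Bézout identities.* Let $\Delta_j$, $j\ge1$, be the maximal minors of $[\Pi\ \ B]$, and put $f_j=\lambda^{n+\ell+2}\Delta_j$. Outside a fixed disc, $|f_0|\ge a_0/2$ on the right half-plane. Inside it, (H) and the Cauchy–Binet formula bound $\sum_{j\ge1}|f_j|$ below. Lemma A.1 applies. Substituting its expression for $\lambda$ into $1=a^{-1}(f_0-a_1\lambda)$ gives
$$\sum_{j\ge0}f_jg_j=1,\qquad g_j\in\mathcal S_0 .$$

Cramer's rule gives $\Delta_jI=\Pi X_j+BY_j$ with $X_j,Y_j\in\mathcal S_{-n}$. Define
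$$X=g_0\lambda^\nu\operatorname{Adj}\Pi+\lambda^{n+\ell+2}\sum_{j\ge1}g_jX_j,\qquad Y=\lambda^{n+\ell+2}\sum_{j\ge1}g_jY_j .$$
Then
$$\Pi X+BY=I,\qquad X\in\mathcal S_{-\ell},\quad Y\in\mathcal S_{\ell+2},\quad I-X\Pi\in\mathcal S_0. \tag{A.2}$$
The last inclusion uses $\lambda^\nu(\operatorname{Adj}\Pi)\Pi=f_0I$. The transposed construction gives
$$\tilde X\Pi+\tilde YC=I,\qquad \tilde X\in\mathcal S_{-\ell},\quad\tilde Y\in\mathcal S_{\ell+2},\quad I-\Pi\tilde X\in\mathcal S_0. \tag{A.3}$$

*Step 3: the projection.* Put $L=-\lambda^{-\ell-1}Y\Pi\tilde Y\in\mathcal S_1$. Equations (A.2)–(A.3) give
$$
\begin{aligned}
PL&=-C(I-X\Pi)\tilde Y\in\mathcal S_1,\\
LC\Pi^{-1}&=-\lambda^{-\ell-1}Y(I-\Pi\tilde X)\in\mathcal S_1,\\
(I+PL)C\Pi^{-1}&=C\big(X+(I-X\Pi)\tilde X\big)\in\mathcal S_{-\ell}.
\end{aligned}
$$
Define
$$U=\begin{bmatrix}I+PL\\L\end{bmatrix},\qquad Q=U\begin{bmatrix}I&-P\end{bmatrix}.$$
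Since $[I\ \ {-P}]U=I$, the kernel $Q$ is idempotent. The displayed inclusions give $UC\Pi^{-1}\in\mathcal S_{-\ell}$, hence $UP\in\mathcal S_1$ and $Q-J\in\mathcal S_1$. The factor $\lambda$ supplies equicontinuity, which proves (i).

Finally,
$$Qz=\lambda^\ell UC\Pi^{-1}w_1+Uw_2,\qquad x=\lambda^\ell\tilde X(\lambda Bv+w_1)+\tilde Y(y-w_2).$$
All coefficients here have uniformly bounded mass. Together with (3), this proves (iii). □

## APPENDIX B. Proofs Concerning the Search Algorithm

**Proof of Lemma 1**. **(i)** The identity $GQ=G$ is immediate, and $(I-S+Q)S=QS$ gives $GS=S$. By (7), the kernels $(I-S)G$ and $Q(I-G)$ are equal. Their common value is annihilated by both $S$ and $I-Q$, and hence by the invertible kernel $I-Q+S$. It is therefore zero, which gives the other two identities.

**(ii)** Put $\tilde Q=Q+(I-Q)HQ$. Then
$$
\begin{aligned}
\tilde Q-H&=Q(I-H)Q-H(I-Q),\\
H-H^2&=H(I-Q)(I-H)+HQ(I-H).
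\end{aligned}
$$
Both have mass at most $K\delta_0$ on $[0,T]$. The binomial series gives $\langle(I+f)^{-1/2}-I\rangle_T\le\langle f\rangle_T$ when $\langle f\rangle_T\le1/2$. Consequently,
$$\langle S-H\rangle_T\le4K^2\delta_0=\tfrac25,\qquad \langle S-\tilde Q\rangle_T\le\tfrac12 .$$
In particular, $\langle S\rangle_T<2K$. Since $\tilde QQ=\tilde Q$, part (i) gives $(I-S+\tilde Q)G=\tilde Q$. Hence
$$G=\sum_{j\ge0}(S-\tilde Q)^j\tilde Q\qquad\text{on }[0,T], \tag{B.1}$$
and $\langle G\rangle_T\le2K(1+\delta_0)\le3K-1$, because $K\ge2$.

**(iii)** The series (5) and (B.1) converge geometrically on $[0,T]$, uniformly over all triples with $\delta(T)\le\delta_0$. For every $\eta>0$, truncating them gives one noncommutative polynomial $\Phi$ such that
$$\Phi(J,J)=J,\qquad \langle G-\Phi(Q,H)\rangle_T\le\eta .$$
Each term in the expansion of $\Phi(Q,H)-J$ contains a factor $q$ or $\hat q$. These differences therefore form a sparse equicontinuous set.

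Take $\eta=\varepsilon/8$, and choose $\rho$ so that convolution with $\phi$ changes each member of this set by mass at most $\varepsilon/4$. This proves the first assertion. With $\rho$ now fixed and $\eta$ arbitrary, the restrictions of $(I-G)\phi$ to $[0,T]$ are uniformly approximated by sparse sets. They form a sparse set, which gives $k_1$. □

**Proof of Lemma 2**. Suppose that the conclusion fails. Then $Q=Q_\Omega+O+e$, where $O=Q_{\mathbf Z\setminus\Omega^+}$ and $\langle e\rangle\le\varepsilon$. By Lemma 1(i), $Q(I-G)=0$ and $G(I-Q)=0$. Therefore
$$
\begin{aligned}
Q_\Omega(I-G_\Sigma)+O(I-G_\Sigma)&=Q(G-G_\Sigma)-e(I-G_\Sigma),\\
G_\Sigma(I-Q_\Omega)-G_\Sigma O&=-(G-G_\Sigma)(I-Q)+G_\Sigma e .
\end{aligned}
$$
Each right side has mass at most $4K\varepsilon$ on $[0,T]$.

On each left side, the first term is carried by the cells $\Omega+\Sigma+\{0,1\}$, and the second by the cells $(\mathbf Z\setminus\Omega^+)+\Sigma+\{0,1\}$. These sets are disjoint by (8), so the terms cannot cancel. Thus
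$$\langle Q_\Omega(I-G_\Sigma)\rangle_T\le4K\varepsilon,\qquad\langle G_\Sigma(I-Q_\Omega)\rangle_T\le4K\varepsilon .$$
Replacing $G_\Sigma$ by $G$ and then $Q_\Omega$ by $H$ adds at most $K\varepsilon+3K\varepsilon$. Hence $H(I-G)$ and $G(I-H)$ each have mass at most $8K\varepsilon$ on $[0,T]$. Finally,
$$H(I-Q)=H(I-G)(I-Q),\qquad Q(I-H)=QG(I-H).$$
It follows that $\delta(T)\le16K^2\varepsilon<\delta_0$, a contradiction. □

**Proof of Theorem 3**. Fix $y$, $Q\in\mathcal Q$ and a final time $t_*$, and put $\omega=\|Qz\|_{t_*}$. Consider a trial starting at $t_0$, and a local time $t$ within it such that $t_0+t\le t_*$. Separating the part of $z$ before $t_0$ gives
$$\|Qz^+\|_t\le\omega+K\|z\|_{t_0}. \tag{B.2}$$

*Step 1: growth during one trial.* Put $V=I-S+Q$. Over all $Q$ and $H$, the restrictions of $V-I$ to $(0,1)$ form a precompact subset of $L^1(0,1)$. The map $f\mapsto(I+f)^{-1}$ is defined and continuous on all of that space. Hence $\langle V^{-1}\rangle_1\le c_0$ for a uniform constant $c_0$.

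During the initial wait, $(I-J+Q)z=Qz$, and $z$ is supported in an interval of length at most one. The case $S=J$ therefore gives $\|z\|_t\le c_0\omega$ at all times $t\le t_*$ in that wait.

During a trial, $Vz^+=(I-S)\pi+Qz^+$ and $\langle S\rangle_t\le2K$. For $t>0$, let $t'$ be the largest integer smaller than $t$. The stopping rule gives $\|z^+\|_{t'}\le\Gamma\mu$. Move the contribution of $z^+1_{[0,t')}$ to the right side, and invert $V$ on $[t',t]$. This yields
$$\|z^+\|_t\le\Gamma\mu+c_0\big((1+2K)\mu/\rho+\omega+K\mu/\Lambda+(1+3K)\Gamma\mu\big).$$
Thus, for a uniform constant $c_1\ge\max(1,c_0)$,
$$\|z\|_{t_0+t}\le c_1\max\{\|z\|_{t_0},\omega\}. \tag{B.3}$$

*Step 2: trials in which the probe dominates.* Call a trial *quiet* if $\|z\|_{t_0}\ge\omega$. Every trial after a quiet one is quiet.

By (6) and Lemma 1(i), $z^+-\pi=G(z^+-\pi)$, and so
$$z^+=(I-G)\pi+GQz^+ .$$
In a quiet trial, (B.2) gives $\|Qz^+\|_t\le2K\mu/\Lambda$. Therefore
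$$\|z^+-(I-G)\pi\|_t\le\theta\mu\qquad\text{if }\delta(t)\le\delta_0. \tag{B.4}$$
At such a time, $\|z^+\|_t\le(3K/\rho+\theta)\mu<\Gamma\mu$ and $\langle S\rangle_t<2K$. Neither stopping condition is met. A quiet trial that ends by $t_*$ must therefore have $\delta>\delta_0$ at its final local time.

*Step 3: progress in a stage.* Consider a stage consisting of quiet trials and completed by $t_*$. One of its candidates is $H=J+q^*_\Omega$, and $\langle H-Q_\Omega\rangle\le\varepsilon$. By Step 2, there is a first $T$ with $\delta(T)=\delta_0$, and all $N$ trials of this candidate last longer than $T$.

Let $g$ be the restriction of $(I-G)\phi$ to $[0,T]$, so that $\langle g\rangle\le3K$. Consider trial $i$. By (B.4) and Hölder's inequality, the integrals of $|z^+|/\mu$ and $|ge_i|$ over the intersection of any cell with $[0,T]$ differ by at most $\theta$.

Every marked cell contained in $[0,T]$ thus carries mass at least $\theta$ of $ge_i$. Counting also the cell that contains $T$, at most $k_2$ marked cells meet $[0,T]$, and all of them are recorded. Each unrecorded cell carries mass at most $3\theta$ of $ge_i$.

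Summing over the columns, each cell outside $\Sigma$ carries mass at most $3N\theta$ of $g$. By Lemma 1(iii), the total mass of $g$ outside $\Sigma$ is at most
$$3N\theta k_1+\varepsilon/4=\varepsilon/2 .$$
Outside cell $0$, one has $g=-(G-J)\phi$ on $[0,T]$. The first assertion of Lemma 1(iii) now gives $\langle G-G_\Sigma\rangle_T\le\varepsilon$. Lemma 2 yields $\langle Q_{\Omega^+\setminus\Omega}\rangle>\varepsilon$.

*Step 4: counting trials.* Within a cycle, the sets $\Omega^+\setminus\Omega$ are disjoint. If a cycle of quiet trials were completed by $t_*$, Step 3 would give $\langle Q\rangle>\varepsilon\lceil K/\varepsilon\rceil\ge K$, which is impossible.

Hence at most $2R$ quiet trials start before $t_*$: the remainder of one cycle and part of the next. Up to the start of the first of them, or up to $t_*$ if there is none, Step 1 bounds the norm of $z$ by $c_1\omega$. Repeated use of (B.3) gives $\|z\|_{t_*}\le c_1^{2R+1}\omega$. □

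## APPENDIX C. Proofs of the Main Results

**Proof of Theorem 4**. Property (i) implies (ii), and (ii) implies (iii) by Theorem 1.

Assume (iii). Apply Theorem 3 to the kernels of Theorem 2, and generate $u$ by (3). During each trial, the relation $y=Pv+y_w$ and the last $m$ rows of (6) form a linear Volterra equation of the second kind for $z^+$. Since trials have a positive minimum duration, the closed loop has a unique global solution. It satisfies
$$\|(x,u)\|_T\le c(\gamma_0\|Qz\|_T+\|w\|_T)\le c(c\gamma_0+1)\|w\|_T .\qquad\square$$

**Proof of Corollary 1**. The closure of $\{(s,e^{-hs}):\operatorname{Re}s\ge0,\ h\ge h_*\}$ is $\{(s,\zeta):\operatorname{Re}s\ge0,\ \zeta\in Z(s)\}$. This is immediate at points with $\operatorname{Re}s>0$. For imaginary $s$ and $0<|\zeta|\le1$, choose integers $k_h$ such that
$$s_h=(-\log\zeta+2\pi \mathrm i k_h)/h\to s\qquad(h\to\infty).$$
Then $\operatorname{Re}s_h\ge0$ and $e^{-hs_h}=\zeta$. The value $\zeta=0$ follows by closure. By compactness, (H) is equivalent to the stated rank conditions, and Theorem 4 applies. □

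**Proof of Theorem 5**. For $|s-1|\le1/2$, one has $|1+de^{-hs}|\ge1-3e^{-3/2}>0$. Also $C=1$. Thus (9) satisfies (H), and Theorem 4 gives the first assertion.

Now fix $h$ and a linear controller as in the statement, and take $w_2=0$. For $d=0$, linearity and (2) show that the closed loop defines a linear causal map $W:w_1\mapsto u$. Let $D_h$ denote delay by $h$.

For general $d$, take $w_1=1_{[0,1]}$ and put $f=w_1+dD_hu$. Then $u=Wf$, and
$$f=\sum_{j\ge0}d^jf_j,\qquad f_j=(D_hW)^jw_1,\qquad \|f\|_{L^p}\le1+3\gamma .$$
The signal $f_j$ vanishes before $jh$. On $[0,(j+1)h]$, therefore, $f$ is a polynomial in $d$ of degree at most $j$. Chebyshev's bound for the leading coefficient of a polynomial bounded on $[-3,3]$, applied after each norm-one linear functional, gives
$$\|f_j\|_{(j+1)h}\le(2/3)^j(1+3\gamma). \tag{C.1}$$

Put $\alpha_j=\int_{jh}^{(j+1)h}e^{jh-t}f_j(t)\,dt$. Then $\alpha_0=1-e^{-1}$ and $\alpha_j\to0$. Let $x_j$ be the state of the loop with $d=0$ and disturbance $f_j$. Since $\dot x_j=x_j+Wf_j+f_j$,
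$$\alpha_j+\alpha_{j+1}=e^{-h}x_j((j+1)h).$$
For $t\ge1$,
$$|x_j(t)|\le\int_{t-1}^t(|x_j|+|\dot x_j|)\le(1+3\gamma)\|f_j\|_t .$$
Combining these relations with (C.1),
$$1-e^{-1}\le\sum_{j\ge0}|\alpha_j+\alpha_{j+1}|\le3e^{-h}(1+3\gamma)^2 ,$$
which implies the stated bound. □

## REFERENCES

[1] M. De la Sen, "About adaptive singular systems with external delay", arXiv:0804.0700, 2008.

[2] B. Mårtensson, "The order of any stabilizing regulator is sufficient a priori information for adaptive stabilization", *Systems Control Lett.*, 6, 1985.

[3] H. Logemann and B. Mårtensson, "Adaptive stabilization of infinite-dimensional systems", *IEEE Trans. Automat. Control*, 37, 1992.

[4] B. D. O. Anderson, T. S. Brinsmead, F. De Bruyne, J. Hespanha, D. Liberzon and A. S. Morse, "Multiple model adaptive control, Part 1: Finite controller coverings", *Int. J. Robust Nonlinear Control*, 10, 2000.

[5] D. Buchstaller and M. French, "Robust stability for multiple model adaptive control", Parts I and II, *IEEE Trans. Automat. Control*, 61, 2016.

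[6] O. Kjellqvist and A. Rantzer, "Output feedback minimax adaptive control", arXiv:2409.04115, 2024.

[7] D. E. Miller and D. E. Davison, "Stabilization in the presence of an uncertain arbitrarily large delay", *IEEE Trans. Automat. Control*, 50, 2005.

[8] D. Bresch-Pietri and M. Krstic, "Adaptive trajectory tracking despite unknown input delay and plant parameters", *Automatica*, 45, 2009.

[9] N. T. Dinh, B. H. Nguyen, A. Peregudin and E. Dogadin, "Robust data-driven output feedback for systems with unknown input delays", arXiv:2611.00841, 2026.

[10] Y. Wei and Z. Lin, "Regulation of linear input delayed systems without delay knowledge", *SIAM J. Control Optim.*, 57, 2019.

[11] B. Zhou and K. Zhang, "Stabilization of linear systems with multiple unknown time-varying input delays by linear time-varying feedback", arXiv:2504.21493, 2025.

[12] A. Ilchmann, E. P. Ryan and C. J. Sangwin, "Systems of controlled functional differential equations and adaptive tracking", *SIAM J. Control Optim.*, 40, 2002.

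[13] X. Chen, U. Ghai, E. Hazan and A. Megretski, "Robust online control with model misspecification", arXiv:2107.07732, 2021.

[14] J. C. Doyle, T. T. Georgiou and M. C. Smith, "The parallel projection operators of a nonlinear feedback system", *Systems Control Lett.*, 20, 1993.

[15] Y.-S. Wang, N. Matni and J. C. Doyle, "A system-level approach to controller synthesis", *IEEE Trans. Automat. Control*, 64, 2019.

[16] S. Demko, W. F. Moss and P. W. Smith, "Decay rates for inverses of band matrices", *Math. Comp.*, 43, 1984.

[17] L. Carleson, "Interpolations by bounded analytic functions and the corona problem", *Ann. of Math.*, 76, 1962. See also J. B. Garnett, *Bounded Analytic Functions*, Chapter VIII.

[18] J. K. Hale and S. M. Verduyn Lunel, "Strong stabilization of neutral functional differential equations", *IMA J. Math. Control Inform.*, 19, 2002.
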